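# The Depth of Vacua in Anisotropic Random Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an isotropic Gaussian landscape of variance $\sigma_0^2$, the distribution of the vacuum energy $\Lambda/\sigma_0$ is fixed by the dimension $N$ and one spectral parameter $\gamma$. We ask how far this distribution can move when the power spectrum is arbitrary. We consider all smooth, centred, stationary Gaussian potentials with nondegenerate gradient, and count vacua in expectation. With $\gamma$ evaluated in a canonical frame, the mean vacuum energy is always $-c\,\gamma\sigma_0\sqrt N$ with $\sqrt{\pi/2}\le c\le 2$. The lower value is attained exactly by separable potentials, and the upper value is optimal as $N\to\infty$. We bound the fraction of positive vacua from both sides using two anisotropic versions of $\gamma$, and both bounds have the best possible exponent at fixed $\gamma$. For every log-concave power spectrum, the vacuum energies concentrate at $-(2+o(1))\sigma_0\sqrt N$ and the positive fraction is $\exp(-N^{2+o(1)})$. Suppression at this rate therefore needs no rotational symmetry, but it does not follow from $N$ and $\gamma$ alone. A separable landscape with the same $N=100$ and $\gamma$ as the Gaussian spectrum has a positive fraction above $10^{-160}$, against the reported $10^{-1197}$.

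## 1 Introduction

Anthropic explanations of the dark energy require a potential with very many minima, of which enough must have a small positive energy [1, 2]. The second requirement is not automatic. Minima tend to lie below the average level of a potential, and this bias grows with the number of fields.

Low, Hotchkiss and Easther [3] quantified the bias for isotropic Gaussian potentials. There the fraction $P(\Lambda>0)$ of positive vacua depends only on $N$ and $\gamma=\sigma_1^2/(\sigma_0\sigma_2)$, where the $\sigma_n^2$ are moments of the power spectrum. For a Gaussian spectrum at $N=100$ they estimate $P(\Lambda>0)\approx10^{-1197}$, so that even $10^{500}$ vacua would not be expected to include a positive one. They leave anisotropic potentials for future work.

Without isotropy the distribution depends on all the fourth moments of the spectrum, about $N^4/24$ numbers, and we cannot expect a formula for it. We can instead ask for its range. How deep can the vacua of a Gaussian landscape lie, and how shallow? Could some spectrum make positive vacua much rarer, or much more common, than its bandwidth suggests? Which property of the Gaussian spectrum produces a number as small as $10^{-1197}$?

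Most of what is known relies on symmetry. The heights of extrema were found in one dimension by Rice [4], and for isotropic functions in three dimensions by Bardeen, Bond, Kaiser and Szalay [5]. Bray and Dean [6] and Fyodorov and Williams [7] treated isotropic landscapes at large $N$, where the typical minimum has depth $2\gamma\sigma_0\sqrt N$. This analysis has been refined for cosmology [8, 9] and carried out rigorously for fields with isotropic increments [10]. For the Gaussian spectrum the Hessian at $V=0$ belongs to the Gaussian orthogonal ensemble [9], and is positive with probability roughly $3^{-N^2/4}$ [11]. For general spectra, Cheng and Schwartzman [12] obtained the far tail of the height distribution in fixed dimension, and Cheng, Yu and Cao [13] give formulae in two dimensions. Particular ensembles of plane waves are studied in [14, 15]. We know of no earlier sharp bounds on the energies of minima that hold for all spectra in all dimensions.

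We prove such bounds for the mean energy in Theorem 1 and for $P(\Lambda>0)$ in Theorem 2. Theorem 3 shows that the behaviour of the Gaussian spectrum is shared by every log-concave spectrum, and traces it to the thin-shell theorem of Klartag and Lehec [16]. Theorem 4 shows that, at fixed $\gamma$ and large $N$, every exponent allowed by Theorem 2 occurs. As in [3], the potential is smooth, centred, stationary and Gaussian, and a fraction of vacua means a ratio of expected numbers.

No joint eigenvalue density is available in this generality. We use instead the fact that each Fourier mode contributes a matrix of rank one to the Hessian. The weight that counts minima is convex along such directions, a property familiar from the calculus of variations [17], and this limits how deep the vacua can be. An integration by parts, in which the eigenvectors enter only through a symmetric matrix with bounded row sums, limits how shallow they can be.

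We write $\mathbb E$ and $\mathbb P$ for the ensemble at a fixed point of field space, and $\langle\,\cdot\,\rangle$ and $P$ for statistics over vacua. The value of $V$ at a vacuum is $\Lambda$. The standard normal density is $\varphi$, its upper tail is $\bar\Phi$, and $A\succeq0$ means that $A$ is positive semidefinite.

## 2 Anisotropic Potentials in $N$ Dimensions

By a *landscape* we mean a centred stationary Gaussian function $V$ on $\mathbb R^N$ with $C^3$ realisations and nondegenerate gradient. Its power spectrum is the even measure $\mu$ defined by
$$\mathbb E\,V(\phi_1)V(\phi_2)=\int e^{ik\cdot(\phi_1-\phi_2)}\,d\mu(k).$$
Let $\zeta$ be the Hessian of $V$, and put
$$\sigma_n^2=\int|k|^{2n}d\mu,\qquad \Sigma=\int kk^Td\mu,\qquad D=\mathbb E\,\zeta^2=\int|k|^2kk^Td\mu .$$
The matrix $\Sigma$ is the covariance of the gradient, so it is positive definite.

At a given point the gradient is independent of $(V,\zeta)$. The Kac–Rice formula [18] therefore gives the average over vacua as
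$$\langle F\rangle=\frac{\mathbb E[F(V,\zeta)\det_+\zeta]}{\mathbb E\det_+\zeta},\tag{2.1}$$
where $\det_+\zeta$ equals $\det\zeta$ if $\zeta\succ0$ and vanishes otherwise.

A linear change of field coordinates leaves the law of $\Lambda$ unchanged, but it changes $\gamma$. Replacing $k$ by $A^{1/2}k$ turns $\gamma$ into
$$\gamma(A)=\frac{\int k^TAk\,d\mu}{\sigma_0\left[\int(k^TAk)^2d\mu\right]^{1/2}} .$$
We will use the two parameters
$$\gamma_+=\max_{A\succeq0,\ A\ne0}\gamma(A),\qquad \gamma_-=\frac{\sqrt N\,\lambda_{\min}(\Sigma)}{\sigma_0\sqrt{\lambda_{\max}(D)}} .\tag{2.2}$$
They satisfy $0<\gamma_-\le\gamma\le\gamma_+\le1$. In all our results $\gamma_-$ may be computed in whichever linear coordinates make it largest.

Call a landscape *weakly isotropic* if $\Sigma$ and $D$ are multiples of the identity $\mathbf 1$. This holds, for example, whenever the spectrum has the symmetry of a cube. In that case
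$$\gamma_-=\gamma=\gamma_+ .$$
The first equality is immediate. For the second, apply Cauchy–Schwarz to $\int(k^TAk)|k|^2d\mu=\sigma_2^2\operatorname{tr}A/N$. This gives $[\int(k^TAk)^2d\mu]^{1/2}\ge\sigma_2\operatorname{tr}A/N$, and hence $\gamma(A)\le\gamma$.

The law of $(V,\zeta)$ involves only the moments of $\mu$ up to order four. By the Richter–Tchakaloff theorem [19], these are also the moments of a finite sum $\sum_{\alpha=1}^Mw_\alpha\delta_{k_\alpha}$ with $w_\alpha>0$. Put $u_\alpha=w_\alpha^{1/4}k_\alpha$ and $q_\alpha=\sqrt{w_\alpha}/\sigma_0$, so that $q$ is a unit vector. Comparing covariances, we may take
$$V=-\sigma_0\,q\cdot y,\qquad \zeta(y)=\sum_\alpha y_\alpha u_\alpha u_\alpha^T,\tag{2.3}$$
where $y$ is a standard Gaussian vector in $\mathbb R^M$. In this representation $D=\sum_\alpha|u_\alpha|^2u_\alpha u_\alpha^T$ and $\zeta(q)=\Sigma/\sigma_0\succ0$. In particular, the denominator of (2.1) is positive.

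We extend (2.1) to functions of $y$ by using the weight
$$\omega(y)=\det{}_+\zeta(y).$$
The function $\det_+$ is locally Lipschitz, log-concave, homogeneous of degree $N$, and nondecreasing in the order $\succeq$.

The weight $\omega$ is also *convex in each coordinate separately*. Indeed, $\det(B+tuu^T)$ is an affine function of $t$. For $u\neq0$, the set of $t$ with $B+tuu^T\succ0$ is either empty or a half-line $(t_0,\infty)$, and the determinant vanishes at $t_0$. Hence $\det_+(B+tuu^T)=C\max(t-t_0,0)$ for some $C\ge0$.

## 3 Heuristics from Two Benchmark Landscapes

In a weakly isotropic landscape, $V/\sigma_0+\gamma\operatorname{tr}\zeta/\sigma_2$ is uncorrelated with $\zeta$, so the weight in (2.1) does not affect it. At a vacuum we therefore have
$$\frac{\Lambda}{\sigma_0}=\sqrt{1-\gamma^2}\,Z-\gamma X,\qquad X=\frac{\operatorname{tr}\zeta}{\sigma_2}>0,\tag{3.1}$$
where $Z$ is standard normal and independent of $X$. We write
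$$a=a(\gamma)=\frac{\gamma}{\sqrt{1-\gamma^2}},$$
so that $P(\Lambda>0)=\langle\bar\Phi(aX)\rangle$.

The first benchmark is the isotropic landscape. Here the covariance of $\zeta/\sigma_2$, and hence the law of $X$, depends only on $N$. At large $N$ the eigenvalues of $\zeta$ fill a rigid semicircle of radius $2\sigma_2/\sqrt N$ about their mean $\sigma_2X/N$. A minimum then requires $X\gtrsim2\sqrt N$, which suggests $P(\Lambda>0)\approx e^{-2a^2N}$ at fixed $\gamma$ [6, 9]. We do not use this argument in any proof, and will recover its conclusion in Section 5.

The second benchmark is the *separable* landscape, whose spectrum is carried by $N$ lines through the origin. In suitable coordinates it is a sum $\sum_iV_i(\phi_i)$ of independent terms, and its Hessian is diagonal. At a vacuum the standardised diagonal entries are independent variables $r_i$ with the Rayleigh density $re^{-r^2/2}$ on $r>0$. If the $V_i$ are identically distributed with parameter $\gamma$, their sum is weakly isotropic with the same $\gamma$. Its fraction of positive vacua is
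$$P_{\rm sep}(N,\gamma)=\operatorname{Prob}\Big(Z>\frac a{\sqrt N}\sum_ir_i\Big).\tag{3.2}$$

The following functions describe this case:
$$R(s)=\int_0^\infty e^{-sr-r^2/2}dr,\qquad L(s)=\int_0^\infty re^{-sr-r^2/2}dr=-R'(s)=1-sR(s),$$
$$J(\gamma)=\max_{s\ge0}\Big[-\log L(s)-\frac{s^2}{2a^2}\Big].\tag{3.3}$$
As $\gamma\to0$ we have $J\sim\pi a^2/4$. As $\gamma\to1$, the relation $L(s)\sim s^{-2}$ gives $J=\log(2a^2/e)+o(1)$. At $\gamma=0.9$, for instance, $J\approx1.44$ while $2a^2\approx8.53$.

The Gaussian spectrum has $\gamma^2=N/(N+2)$, that is $a^2=N/2$. At this value of $\gamma$,
$$\frac{e^{-3}}{2\,N!}\le P_{\rm sep}\le\frac1{2\,N!}.\tag{3.4}$$
To see this, drop the factor $e^{-\sum r_i^2/2}$ from the integral (3.2). What remains is
$$\int_0^\infty\frac{(\sqrt2z)^{2N}}{(2N)!}\varphi(z)\,dz=\frac1{2\,N!},$$
which is the upper bound. Under the normalised remaining measure, $z^2$ has mean $2N+1$, and each $r_i/(\sqrt2z)$ is independent of $z$ with law $\mathrm{Beta}(2,2N-1)$. Thus $\sum r_i^2$ has mean $6N/(N+1)<6$, and Jensen's inequality gives the lower bound.

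At $N=100$, (3.4) places $P_{\rm sep}$ between $2\times10^{-160}$ and $6\times10^{-159}$. The two benchmarks are thus very far apart. We now show in what sense they enclose all other landscapes.

## 4 General Landscapes: Bounding $\langle\Lambda\rangle$ and $P(\Lambda>0)$

In the proofs of this section we rescale $V$ so that $\sigma_0=1$. Our first lemma limits the bias of every linear statistic at a vacuum.

**Lemma 1.** *In any landscape, let $X=v\cdot y$ for a unit vector $v$. Then $\langle X\rangle\le2\sqrt N$, and $P(X>2\sqrt N+x)\le e^{-x\sqrt N}$ for $x\ge0$.*

*Proof.* Let $T_\tau F(y)=\mathbb E_zF(e^{-\tau}y+\sqrt{1-e^{-2\tau}}\,z)$ be the Ornstein–Uhlenbeck semigroup, with $z$ standard Gaussian. Applying Jensen's inequality to one coordinate of $z$ at a time, and then using homogeneity, we find
$$T_\tau\omega(y)\ge\omega(e^{-\tau}y)=e^{-N\tau}\omega(y).\tag{4.1}$$
Multiply by $e^{tX}$ with $t>0$, take expectations, and use the symmetry of $T_\tau$. With $K(t)=\log\langle e^{tX}\rangle$ the result is
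$$K(te^{-\tau})+\tfrac12t^2(1-e^{-2\tau})\ge K(t)-N\tau .$$
The two sides agree at $\tau=0$. Differentiating there gives
$$K'(t)\le t+N/t .$$
Since $K$ is convex, $K'\le K'(\sqrt N)\le2\sqrt N$ on $[0,\sqrt N]$. Hence $\langle X\rangle=K'(0)\le2\sqrt N$ and $K(\sqrt N)\le2N$. Markov's inequality gives the tail bound. ∎

The second lemma goes in the other direction. For $s\ge0$ put $H=\zeta-s\mathbf 1$ and $f(s)=\mathbb E\det_+H>0$. Let $\langle\,\cdot\,\rangle_s$ be the average with weight $\det_+H$.

**Lemma 2.** *If $D\preceq\mathbf 1$, then for every $s\ge0$*
$$-\frac{f'(s)}{f(s)}=\langle\operatorname{tr}H^{-1}\rangle_s\ge N\,\frac{R(s)}{L(s)} .\tag{4.2}$$
*Equality at $s=0$ implies that the landscape is separable.*

The proof is in Appendix A. Note that $R(0)/L(0)=\sqrt{\pi/2}$.

The mean inverse Hessian $G=\langle\zeta^{-1}\rangle$ is finite, because $\zeta^{-1}\det\zeta$ is a polynomial. It is also positive definite. Let $\gamma_{\rm v}=\gamma(G)$. This is the value of $\gamma$ in the coordinates for which $G=\mathbf 1$, and it equals the usual $\gamma$ for an isotropic landscape.

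**Theorem 1.** *In every landscape,*
$$\langle\Lambda\rangle=-c\,\gamma_{\rm v}\,\sigma_0\sqrt N\qquad\text{with}\qquad\sqrt{\pi/2}\le c\le2,\tag{4.3}$$
*and $c=\sqrt{\pi/2}$ if and only if the landscape is separable. In terms of the spectrum alone,*
$$\sqrt{\pi/2}\;\gamma_-\le\frac{-\langle\Lambda\rangle}{\sigma_0\sqrt N}\le2\gamma_+ .\tag{4.4}$$
*The variance of $\Lambda$ is at most $\sigma_0^2$.*

*Proof.* Let $\bar y=\langle y\rangle$. Gaussian integration by parts gives $\bar y_\alpha=u_\alpha^TGu_\alpha$. Consequently
$$\langle\Lambda\rangle=-\operatorname{tr}(\Sigma G),\qquad|\bar y|^2=\int(k^TGk)^2d\mu .\tag{4.5}$$
The equality in (4.3) therefore holds with $c=|\bar y|/\sqrt N$. Lemma 1 with $v=\bar y/|\bar y|$ shows that $c\le2$.

A linear change of coordinates only multiplies $\omega$ by a constant, so it preserves $\bar y$. We use this freedom to arrange $D=\mathbf 1$, following Lewis [20]. On positive definite matrices, consider
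$$\tfrac12\sum_\alpha(u_\alpha^TAu_\alpha)^2-\log\det A .$$
The first term is at least $\frac12(\operatorname{tr}\Sigma A)^2$, so this function has a minimum. At the minimum, $\sum_\alpha(u_\alpha^TAu_\alpha)u_\alpha u_\alpha^T=A^{-1}$. Replacing $u_\alpha$ by $A^{1/2}u_\alpha$ makes $D=\mathbf 1$.

In these coordinates $\sum_\alpha|u_\alpha|^4=N$. Cauchy–Schwarz and Lemma 2 give
$$\sqrt N\,|\bar y|\ge\sum_\alpha|u_\alpha|^2\bar y_\alpha=\operatorname{tr}(DG)=\operatorname{tr}G\ge N\sqrt{\pi/2}.$$
Thus $c\ge\sqrt{\pi/2}$, and equality forces separability. Conversely, in a separable landscape (4.5) gives $|\bar y|^2=\sum_i\langle1/r_i\rangle^2=\pi N/2$.

The upper bound in (4.4) follows from $\gamma_{\rm v}\le\gamma_+$. For the lower bound, return to the coordinates used to define $\gamma_-$. Rescale them so that $\lambda_{\max}(D)=1$, which does not change $\gamma_-$. Then
$$D\preceq\mathbf 1,\qquad\Sigma\succeq\frac{\gamma_-}{\sqrt N}\mathbf 1,\tag{4.6}$$
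and Lemma 2 gives $\operatorname{tr}(\Sigma G)\ge\gamma_-\sqrt{\pi N/2}$.

Finally, the law of $y$ at a vacuum is a standard Gaussian multiplied by a log-concave weight. By the Brascamp–Lieb inequality [21], its variance in any unit direction is at most one. ∎

We turn to the positive vacua. Separate estimates for their number and for the total number would lose factors exponential in $N$, so we work with the ratio throughout.

**Theorem 2.** *If $\gamma_+=1$, then $P(\Lambda>0)=0$. Every landscape with $\gamma_+<1$ satisfies*
$$\bar\Phi\Bigg(\frac{2\gamma_+\sqrt N}{\sqrt{1-\gamma_+^2}}\Bigg)\le P(\Lambda>0)\le e^{-NJ(\gamma_-)}\le10\sqrt N\,P_{\rm sep}(N,\gamma_-),\tag{4.7}$$
*and also*
$$P(\Lambda>0)\ge(1-\gamma_+^2)^{N(N+3)/4}\,\bar\Phi(2\sqrt N).\tag{4.8}$$

*Proof of the lower bounds.* For symmetric $A$, let $b(A)$ be the vector with components $u_\alpha^TAu_\alpha$. Then
$$\operatorname{tr}(A\zeta(y))=b(A)\cdot y,\qquad\gamma(A)=\frac{q\cdot b(A)}{|b(A)|}.$$
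Choose a maximiser $A_*$ in (2.2), scaled so that $b=b(A_*)$ is a unit vector. The variable $X=b\cdot y$ is positive at every vacuum. If $\gamma_+=1$, then $q=b$ and $\Lambda=-X<0$.

Otherwise put $\epsilon=\sqrt{1-\gamma_+^2}$, $a=a(\gamma_+)$ and $n=(\gamma_+b-q)/\epsilon$. The vector $n$ is a unit vector orthogonal to $b$, and
$$V=\epsilon Z-\gamma_+X,\qquad Z=n\cdot y .$$
In contrast to (3.1), the weight $\omega$ can now depend on $Z$. However, for any $B\succeq0$, maximality of $A_*$ gives
$$0\ge\frac d{dt}\gamma(A_*+tB)\Big|_{t=0}=(q-\gamma_+b)\cdot b(B)=-\epsilon\operatorname{tr}(B\zeta(n)).$$
Hence $\zeta(n)\succeq0$, and $\omega$ is nondecreasing in the direction $n$.

Condition on the component of $y$ orthogonal to $n$, which determines $X$. Both $\omega$ and the indicator of $\{V>0\}=\{Z>aX\}$ are nondecreasing in $Z$, so their conditional covariance is nonnegative. It follows that
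$$P(\Lambda>0)\ge\langle\bar\Phi(aX)\rangle .\tag{4.9}$$
The function $\bar\Phi$ is convex and decreasing on $[0,\infty)$. Jensen's inequality and Lemma 1 now give the first inequality in (4.7).

For (4.8), note that $\omega$ and $X$ depend only on the projection of $y$ onto the orthogonal complement of the kernel of $y\mapsto\zeta(y)$. This subspace has dimension $d\le N(N+1)/2$. Substitute $y=\epsilon y'$ in the integral over it, and use $e^{-\epsilon^2|y'|^2/2}\ge e^{-|y'|^2/2}$. We obtain
$$\langle\bar\Phi(aX)\rangle\ge\epsilon^{N+d}\langle\bar\Phi(\gamma_+X)\rangle\ge\epsilon^{N(N+3)/2}\,\bar\Phi(2\sqrt N).$$

*Proof of the upper bounds.* Work in the normalisation (4.6). The logarithmic derivative of $e^{-s^2/2}L(s)$ is $-R(s)/L(s)$, so integrating (4.2) gives
$$f(s)/f(0)\le e^{-Ns^2/2}L(s)^N .$$
Let $t=s\sqrt N/\gamma_-$, so that $t\Sigma\succeq s\mathbf 1$. Shifting $y$ by $-tq$ and using $\zeta(q)=\Sigma$, we find
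$$P(\Lambda>0)\le\langle e^{t\Lambda}\rangle=e^{t^2/2}\,\frac{\mathbb E\det_+(\zeta-t\Sigma)}{f(0)}\le e^{t^2/2}\,\frac{f(s)}{f(0)}\le\Big[e^{s^2/(2a(\gamma_-)^2)}L(s)\Big]^N .$$
Optimising over $s$ gives $e^{-NJ(\gamma_-)}$. The last inequality in (4.7) concerns only independent variables, and is proved in Appendix B. ∎

## 5 Eigenvalue Distributions and Log-Concave Spectra

By the first inequality in (4.7), a suppression as strong as $e^{-cN^2}$ requires $1-\gamma_+^2=O(1/N)$. By (3.4), this condition is not sufficient. We now show that it is sufficient for $\mu$ to have a log-concave density. Examples include the Gaussian spectrum, $e^{-\|k\|}$ for any norm, and a flat spectrum cut off at the boundary of any symmetric convex body.

We use the thin-shell theorem of Klartag and Lehec [16, Theorem 1.1]. It states that there is a universal constant $C_0$ such that every log-concave random vector $k\in\mathbb R^n$ with mean zero and identity covariance satisfies $\operatorname{Var}|k|^2\le C_0n$.

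**Theorem 3.** *For each $0\le x<2$ there are constants $c_x>0$ and $N_x$ such that every landscape with a log-concave spectrum and $N\ge N_x$ satisfies*
$$P\big(\Lambda>-x\sigma_0\sqrt N\big)\le e^{-c_xN^2}.\tag{5.1}$$
*In every dimension, a log-concave spectrum also gives*
$$P(\Lambda>0)\ge\Big(\frac2{N+2}\Big)^{N(N+3)/2}\bar\Phi(2\sqrt N).\tag{5.2}$$
*Along any sequence of such landscapes with $N\to\infty$, we have $P(\Lambda>0)=\exp(-N^{2+o(1)})$ and $\Lambda/(\sigma_0\sqrt N)\to-2$ in probability, and the constant $c$ in (4.3) tends to $2$.*

*Proof.* Linear maps preserve log-concavity, so we may assume $\sigma_0=1$ and $\Sigma=\mathbf 1$. Then $\mu$ is the law of a vector $k$ to which the thin-shell theorem applies. It also applies to every orthogonal projection of $k$. A matrix with $0\preceq A\preceq\mathbf 1$ is a convex combination of projections, and the standard deviation is a seminorm. Hence
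$$\int(k^TAk-\operatorname{tr}A)^2d\mu\le C_0N\qquad(0\preceq A\preceq\mathbf 1).\tag{5.3}$$
Splitting real and imaginary parts into positive and negative parts, we obtain $\int|k^TBk-\operatorname{tr}B|^2d\mu\le16C_0N\|B\|^2$ for every complex symmetric $B$.

We first find the eigenvalue distribution at a generic point, by the usual resolvent method [22]. Fix $z$ with $\operatorname{Im}z>0$, and let $Q=(z-\zeta/\sqrt N)^{-1}$ and $g=\operatorname{tr}Q/N$. We have
$$zg-1=N^{-3/2}\sum_\alpha y_\alpha u_\alpha^TQu_\alpha,\qquad\partial_\alpha Q=N^{-1/2}Qu_\alpha u_\alpha^TQ .$$
Integrating by parts and using $\|Q\|\le1/\operatorname{Im}z$,
$$z\,\mathbb Eg-1=N^{-2}\,\mathbb E\int(k^TQk)^2d\mu=\mathbb Eg^2+O(1/N).$$
Moreover,
$$\sum_\alpha|\partial_\alpha g|^2=N^{-3}\int|k^TQ^2k|^2d\mu=O(1/N),$$
so the Gaussian Poincaré inequality gives $\mathbb E|g-\mathbb Eg|^2=O(1/N)$. Since $\operatorname{Im}g<0$, it follows that $\mathbb Eg$ tends to the root of $g^2-zg+1=0$ in the lower half-plane. The mean eigenvalue distribution of $\zeta/\sqrt N$ therefore converges to the semicircle law $\rho$ on $[-2,2]$, along every sequence of log-concave spectra.

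Next we show that this distribution is rigid once the value of the potential is fixed. Let $Y$ be the sum of the absolute values of the negative eigenvalues of $\zeta+(V+x\sqrt N)\mathbf 1$. Equivalently,
$$Y=\max_{0\preceq A\preceq\mathbf 1}\Big[-\operatorname{tr}(A\zeta)-(V+x\sqrt N)\operatorname{tr}A\Big].$$
The coefficient of $y_\alpha$ in the bracket is $-\sqrt{w_\alpha}\,(k_\alpha^TAk_\alpha-\operatorname{tr}A)$. By (5.3), $Y$ is a $\sqrt{C_0N}$-Lipschitz function of $y$.

Omitting $V$ from the definition changes $Y$ by at most $N|V|$. The semicircle law therefore gives
$$\mathbb EY\ge\beta N^{3/2},\qquad\beta=\tfrac12\int\max(-\lambda-x,0)\,d\rho(\lambda)>0,$$
for all $N$ beyond a threshold that depends only on $x$. By Gaussian concentration [23],
$$\mathbb P(Y=0)\le e^{-\beta^2N^2/(2C_0)} .$$

It remains to pass from generic points to vacua. Nelson's hypercontractive inequality [23] states that $\|T_\tau\omega\|_4\le\|\omega\|_2$ when $e^{2\tau}=3$. Together with (4.1), this gives $\|\omega\|_4\le3^{N/2}\|\omega\|_2$. Hölder's inequality $\|\omega\|_2\le\|\omega\|_1^{1/3}\|\omega\|_4^{2/3}$ then yields
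$$\|\omega\|_2\le3^N\|\omega\|_1 .$$
At a vacuum with $\Lambda>-x\sqrt N$ we have $Y=0$. By Cauchy–Schwarz,
$$P(\Lambda>-x\sqrt N)\le3^N\,\mathbb P(Y=0)^{1/2}\le3^Ne^{-\beta^2N^2/(4C_0)},$$
which proves (5.1).

For (5.2), observe that an even log-concave density is a mixture of uniform densities on its superlevel sets, which are symmetric convex bodies. We can therefore write $k=U^{1/N}k'$, where $U$ is uniform on $[0,1]$ and independent of $k'$. For every nonzero $A\succeq0$ this gives
$$\gamma(A)^2\le\frac{(\mathbb EU^{2/N})^2}{\mathbb EU^{4/N}}=1-\frac4{(N+2)^2},$$
and (5.2) follows from (4.8).

Convergence in probability follows from (5.1) and the tail bound of Lemma 1 with $v=q$. The variance of $\Lambda$ is at most one, so $\langle\Lambda\rangle/\sqrt N\to-2$ as well. Since $\gamma_{\rm v}\le1$ and $c\le2$, we conclude that $c\to2$. ∎

Theorem 3 also allows us to show that neither exponent in (4.7) can be improved.

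**Theorem 4.** *Fix $0<\gamma<1$, and consider sequences of weakly isotropic landscapes with this parameter as $N\to\infty$. The possible limits of $-N^{-1}\log P(\Lambda>0)$ are exactly the points of the interval*
$$\Big[\,J(\gamma),\ \frac{2\gamma^2}{1-\gamma^2}\,\Big].$$
*Separable landscapes with identically distributed terms give the left endpoint, and isotropic landscapes give the right endpoint.*

*Proof.* Theorem 2 shows that every limit lies in the interval.

Let $X_n$ be the variable $X$ of (3.1) for an isotropic landscape in $n$ dimensions. Its law does not depend on the spectrum, so we may take the spectrum to be Gaussian. For $x<2$, the conditions $Z>0$ and $X_n<x\sqrt n$ together imply $\Lambda>-x\sigma_0\sqrt n$. By (5.1),
$$P(X_n<x\sqrt n)\le2e^{-c_xn^2}$$
for large $n$. We also know that $X_n>0$ and $\langle X_n\rangle\le2\sqrt n$. Using Jensen's inequality for the lower bound, we obtain
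$$\frac1n\log\big\langle e^{-s\sqrt nX_n}\big\rangle\to-2s\qquad(s\ge0).$$

Now fix $\theta\in[0,1]$ and put $n=\lfloor\theta N\rfloor$. Let $V$ be the sum of an isotropic landscape in the first $n$ fields and independent one-dimensional landscapes in each of the others. Give the isotropic block the moments $(\sigma_0^2,\sigma_1^2,\sigma_2^2)=(n,\gamma n,n)$, and give each other block the moments $(1,\gamma,1)$. Then $\Sigma=\gamma\mathbf 1$, $D=\mathbf 1$ and $\sigma_0^2=N$, so $V$ is weakly isotropic with parameter $\gamma$.

The weight factorises over the blocks, and (3.1) becomes
$$\frac\Lambda\gamma=\frac{\sqrt N}aZ-\sqrt nX_n-\sum_{i>n}r_i,$$
with independent terms. For $s\ge0$ it follows that
$$\frac1N\log\langle e^{s\Lambda/\gamma}\rangle\to\kappa_\theta(s)=\frac{s^2}{2a^2}-2\theta s+(1-\theta)\log L(s).$$
The limit is smooth and strictly convex, and has its minimum at a point of $(0,2a^2]$. Under these conditions the one-sided Gärtner–Ellis theorem [24] gives
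$$\frac1N\log P(\Lambda>0)\to\min_{s\ge0}\kappa_\theta(s).$$
This minimum is continuous in $\theta$. It equals $-J(\gamma)$ at $\theta=0$ and $-2a^2$ at $\theta=1$. ∎

## 6 Discussion and Implications for the Landscape

The sinking of vacua found in isotropic models persists when isotropy is dropped. Once $\gamma$ is measured in the appropriate frame, all the remaining freedom in the spectrum changes the mean depth by a factor of at most $\sqrt{8/\pi}\approx1.6$. No Gaussian landscape of the kind considered here has a mean vacuum energy below $-2\sigma_0\sqrt N$.

The abundance of positive vacua is much more sensitive. Among weakly isotropic landscapes with fixed $\gamma$, full isotropy is the least favourable case at exponential order in $N$. At any $N$, the separable landscape is the most favourable up to a factor $10\sqrt N$. The gap between the two can change a physical conclusion. With $N=100$ and $\gamma^2=100/102$, an expected total of $10^{500}$ vacua includes about $10^{-697}$ positive ones in the isotropic model, by the estimate in [3], and more than $10^{340}$ in the separable model. A swampland or anthropic constraint in the $(N,\gamma)$ plane thus depends on the angular structure of the spectrum. Theorem 2 supplies constraints that hold whatever that structure is.

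Theorem 3 shows that the extreme behaviour of the Gaussian spectrum is shared by a large class. The thin-shell property is essential to it. For a weakly isotropic spectrum normalised so that $\sigma_0=1$ and $\Sigma=\mathbf 1$, we have $\operatorname{Var}|k|^2=N^2/a^2$. By (4.7), a bound $P(\Lambda>0)\le e^{-cN^2}$ then forces $\operatorname{Var}|k|^2=O(N)$.

The identity (4.5) also constrains the masses at a vacuum. In a weakly isotropic landscape, (4.4) and (4.5) give $\langle\operatorname{tr}\zeta^{-1}\rangle\le2N^{3/2}/\sigma_2$. By Markov's inequality,
$$P\big(\lambda_{\min}(\zeta)<\delta\,\sigma_2N^{-3/2}\big)\le2\delta .$$
A typical eigenvalue is of order $\sigma_2/\sqrt N$. The relative size $1/N$ estimated for the smallest eigenvalue in the isotropic case [9] is therefore, in order of magnitude, the smallest that typical vacua can have in this class.

Our results have three limitations. They concern ratios of expected counts, and do not describe fluctuations between realisations in a finite field range. The first bound in (4.7) is shown to be optimal only at fixed $\gamma$, and we have not proved that isotropy is extremal at finite $N$ or when $1-\gamma^2$ is of order $1/N$. Finally, the constants in (5.1) are not explicit, so that bound gives no numerical value at $N=100$.

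## Appendix A: Proof that $\langle\operatorname{tr}H^{-1}\rangle_s\ge NR(s)/L(s)$

We prove Lemma 2. The determinant of $H=\zeta(y)-s\mathbf 1$ is a nonzero polynomial in $y$, so it vanishes only on a null set. Differentiating $f$ under the expectation gives the equality in (4.2).

Define
$$h(x)=R(s)-R(s+x),\qquad\psi(x)=h(x)/x .$$
The derivative $h'(x)=L(s+x)$ is positive, decreasing and strictly convex. The function $\psi$ is entire, and $\psi$ and $\psi'$ are bounded on $[0,\infty)$. From $L(s)=1-sR(s)$ we obtain
$$(x+s)h(x)-h'(x)=xR(s)-L(s).\tag{A.1}$$

Let $\lambda_i$ be the eigenvalues of $H$, with orthonormal eigenvectors $v_i$, and set
$$S_{ij}=\sum_\alpha(u_\alpha\cdot v_i)^2(u_\alpha\cdot v_j)^2 .$$
This matrix is symmetric and has nonnegative entries. Whatever the eigenvectors are, its row sums satisfy
$$\sum_jS_{ij}=v_i^TDv_i\le1.\tag{A.2}$$

Consider the functions $F_\alpha(y)=\det_+(H)\,u_\alpha^T\psi(H)u_\alpha$. They are locally Lipschitz, and they and their gradients grow at most polynomially. Gaussian integration by parts therefore gives
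$$\mathbb E\sum_\alpha y_\alpha F_\alpha=\mathbb E\sum_\alpha\partial_\alpha F_\alpha .$$
On the left, $\sum_\alpha y_\alpha F_\alpha=\det_+(H)\sum_i(\lambda_i+s)\psi(\lambda_i)$.

For the right side, write $\psi[x,x']=(\psi(x)-\psi(x'))/(x-x')$, with $\psi[x,x]=\psi'(x)$. Where $H\succ0$, first-order perturbation theory gives
$$\partial_\alpha\det H=\det H\;u_\alpha^TH^{-1}u_\alpha,\qquad u_\alpha^T\big(\partial_\alpha\psi(H)\big)u_\alpha=\sum_{i,j}\psi[\lambda_i,\lambda_j](u_\alpha\cdot v_i)^2(u_\alpha\cdot v_j)^2 .$$
Since $h(x)=x\psi(x)$, we have $\psi(x)/x'+\psi[x,x']=h[x,x']/x'$. Summing over $\alpha$ and symmetrising in $i$ and $j$, we arrive at the exact identity
$$\Big\langle\sum_i\frac{(\lambda_i+s)h(\lambda_i)}{\lambda_i}\Big\rangle_s=\Big\langle\sum_{i,j}S_{ij}\,\frac{h[\lambda_i,\lambda_j]}2\Big(\frac1{\lambda_i}+\frac1{\lambda_j}\Big)\Big\rangle_s .\tag{A.3}$$

For $x,x'>0$,
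$$\frac{h[x,x']}2\Big(\frac1x+\frac1{x'}\Big)\le\frac{h'(x)+h'(x')}4\Big(\frac1x+\frac1{x'}\Big)\le\frac12\Big(\frac{h'(x)}x+\frac{h'(x')}{x'}\Big).\tag{A.4}$$
The first step holds because $h[x,x']$ is the average of the convex function $h'$ between $x$ and $x'$. The second holds because $h'(x)$ and $1/x$ are both decreasing. Both steps are strict unless $x=x'$.

By (A.2) and (A.4), the right side of (A.3) is at most $\langle\sum_ih'(\lambda_i)/\lambda_i\rangle_s$. Using (A.1), we conclude that
$$NR(s)-L(s)\langle\operatorname{tr}H^{-1}\rangle_s\le0,$$
which is (4.2).

Suppose that equality holds at $s=0$. Then for almost every $y$ in the open cone $\{\zeta(y)\succ0\}$, we have $S_{ij}=0$ whenever $\lambda_i\ne\lambda_j$. For these $y$, every nonzero $u_\alpha$ is an eigenvector of $\zeta(y)$. This condition defines a linear subspace of $\mathbb R^M$, and it has positive measure, so it holds for all $y$.

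Taking $y$ to be a coordinate vector shows that any two of the $u_\alpha$ are parallel or orthogonal. They therefore lie on the axes of an orthonormal frame. In that frame $\int k_i^2k_j^2\,d\mu=0$ for $i\ne j$, because the fourth moments of $\mu$ agree with those of the finite sum. Hence $\mu$ itself is carried by the axes, and the landscape is separable. ∎

## Appendix B: Proof that $e^{-NJ(\gamma)}\le10\sqrt N\,P_{\rm sep}(N,\gamma)$

Let $m(s)$ and $v(s)=-m'(s)$ be the mean and variance of the density proportional to $re^{-sr-r^2/2}$ on $r>0$. The product $sm(s)$ is the mean of the density proportional to $re^{-r-r^2/(2s^2)}$, and this mean increases to $2$ as $s$ grows. Therefore
$$sm\le2,\qquad sv\le m .$$

Let $s>0$ be the maximiser in (3.3), so that $s=a^2m$. Put
$$Y=Z-\frac a{\sqrt N}\sum_ir_i,\qquad t=\frac{s\sqrt N}a .$$
Then $t^2=Nsm\le2N$, and $e^{tY}$ has mean $e^{-NJ(\gamma)}$.

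Under the measure tilted by $e^{tY}$, we have $Y=Z'-W$, where $Z'$ is standard normal and $W$ is independent of $Z'$. The mean of $W$ is $a\sqrt Nm-t=0$, and its variance is $a^2v=sv/m\le1$. By Jensen's inequality, the tilted density of $Y$ at $x$ satisfies
$$\mathbb E\,\varphi(x+W)\ge e^{-1/2}\varphi(x).$$
Undoing the tilt gives
$$P_{\rm sep}\ge e^{-NJ(\gamma)}\,e^{-1/2}\int_0^\infty e^{-tx}\varphi(x)\,dx=\frac{R(t)}{\sqrt{2\pi e}}\,e^{-NJ(\gamma)} .$$
The standard bound $R(t)\ge1/(1+t)$ for the Mills ratio completes the proof, since $\sqrt{2\pi e}\,(1+\sqrt{2N})<10\sqrt N$. ∎
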